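\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{{2\to2}}
\newcommand{\dd}{\,\mathrm d}

\title{The Trade-off between Measurements and Training Cost\\ for Unfolded Sparse Recovery Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for unfolded thresholding networks show that a decoder for signals that are sparse in an unknown dictionary can be learned from polynomially many examples, whatever their distribution. They do not say whether it can be learned efficiently. We show that the answer is governed by a single ratio. Let the signals be $s$-sparse in a dictionary of squared spectral norm $\kappa$, let $n=Rs$ Gaussian measurements be available, and put $\alpha=\log\kappa/\log R$. When the dimension and $\kappa$ are polynomial in $s$ and $R\ge\log^5s$, we construct an unfolded singular value thresholding network that is trained by convex optimization, with $s^{O(1+\alpha)}$ samples and operations, and reaches vanishing error for every such distribution. Conversely, for $\alpha\ge4$, every statistical query algorithm that reaches error below $1/4$ needs either $2^{s^{\Omega(1)}}$ queries or precision $s^{-\Omega(\alpha)}$, regardless of the architecture it trains. Our algorithm also runs in this model, so the exponent is determined up to a constant factor. In particular, $s^{1+\delta}$ measurements permit polynomial-time training for every $\delta>0$. At the compressive sensing rate $O(s\log s)$, statistical query training has superpolynomial cost even under the restricted isometry property, although empirical risk minimization needs only polynomially many samples.
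\end{abstract}

\section{Introduction}

Unfolding turns an iterative reconstruction method into a neural network whose weights are fitted to examples \cite{GL}. For the iterative soft thresholding algorithm (ISTA), the natural weight is the dictionary in which the signals are sparse. Schnoor, Behboodi and Rauhut \cite{SBR} proved that a large class of such networks generalizes from a number of samples that is essentially linear in the number of parameters, for every bounded distribution of signals. Together with standard recovery guarantees, this shows that ignorance of the dictionary costs no measurements. Empirical risk minimization finds a decoder that reconstructs signals that are $s$-sparse in a dictionary of $p$ atoms, to any fixed accuracy, from $O(s\log p)$ measurements.

The empirical risk is not convex, however, and this conclusion assumes that it has been minimized globally. This paper asks how many measurements are needed if the training has to be \emph{efficient}.

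We answer the question by matching upper and lower bounds. Let $\kappa$ be the squared spectral norm of the unknown dictionary, which measures its redundancy, and let $n$ be the number of measurements. In the range of parameters specified in Corollary~\ref{cor:tradeoff}, the cost of training is
\begin{equation}\label{eq:law}
s^{\Theta(\alpha)},\qquad \alpha=\frac{\log\kappa}{\log(n/s)} .
\end{equation}
The upper bound is an algorithm that needs no incoherence of the atoms and no randomness of the supports or coefficients. The lower bound is unconditional in the statistical query model, which includes gradient descent with bounded, inexactly evaluated gradients. It applies to decoders of any form, size and depth.

Thus a factor $s^\delta$ in the number of measurements buys polynomial-time training, and for polynomially overcomplete dictionaries statistical query methods cannot replace it by a logarithmic factor. The obstruction persists for noiseless, exactly sparse signals and under the restricted isometry property (RIP). These are the assumptions that \cite[Section~6.1]{SBR} proposes as a route to better guarantees.

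For the upper bound, we replace the coefficient vector of ISTA by a matrix and threshold its singular values. The matrix-valued dictionary is parameterized by a chain of positive semidefinite matrices. Convex constraints along this chain ensure that \emph{every} parameter defines a regularizer of logarithmic Gaussian width. A signal that is badly represented provides a linear direction in which to improve the parameter, so training becomes online linear optimization. For the lower bound, we show that sparse signals can have exactly the same moments as a uniformly random unit vector, up to an order proportional to $\alpha$.

Section~\ref{sec:setup} describes the learning problem, the networks and their training, and discusses earlier work. Section~\ref{sec:main} states the results and specializes them to several examples. Section~\ref{sec:tools} collects the tools, and Section~\ref{sec:proofs} contains the proofs.

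\section{Unfolded Algorithms and Their Training}\label{sec:setup}

\subsection{Motivation: ISTA with a learned dictionary}

Given $A\in\R^{n\times N}$ and $\Phi\in\R^{N\times p}$, unfolded ISTA maps $y\in\R^n$ to $\sigma_1(\Phi z_L)$, where
\begin{equation}\label{eq:ista}
z_0=0,\qquad z_l=S_{\tau\lambda}\big[z_{l-1}+\tau(A\Phi)^\top(y-A\Phi z_{l-1})\big].
\end{equation}
Here $S_\lambda$ is soft thresholding at level $\lambda$, and $\sigma_r$ is the projection onto the Euclidean ball of radius $r$. If $\Phi$ ranges over a spectral norm ball and $\tau$ is small enough, the generalization error on $m$ samples is at most $\sqrt{Np/m}$ times a factor that is logarithmic in $L$ and in the norms involved \cite[Corollary~3.1 and Section~3.2.2]{SBR}. We would like a guarantee of the same distribution-free kind for a network that can actually be computed.

\subsection{A general setup}

Let $N\ge2$ and $n\le N$. Signals are drawn independently from an unknown distribution $\cD$ on the unit ball of $\R^N$. The matrix $A$ has independent $\mathcal N(0,1/n)$ entries, is independent of the signals, and is known to the learner. For a noise level $\nu\ge0$, the risk of a measurable decoder $h:\R^n\to\R^N$ is
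\[
\cL(h)=\E_{x\sim\cD}\sup_{\|\xi\|_2\le\nu}\|h(Ax+\xi)-x\|_2 .
\]
The expected risk $\E\cL(h)$ of a learned decoder averages over $A$, the training data and the randomness of the learner.

A \emph{dictionary} is a nonzero matrix $\Phi\in\R^{N\times p}$, with $p$ arbitrary, whose columns have norm at most one. Its \emph{redundancy} is
\[
\kappa(\Phi)=\|\Phi\|_\op^2\le p .
\]
This equals $1$ for an orthonormal basis and $p/N$ for a tight frame of unit vectors. The quality of $\Phi$ for $\cD$ is measured by
\[
e_s(\Phi)=\E_{x\sim\cD}\min\{\|x-\Phi z\|_2:\ \|z\|_0\le s,\ \|z\|_2\le2\}.
\]
The constant $2$ is a normalization, and the bound $\|z\|_2\le 2$ is automatic for exact expansions if $\Phi$ has a small restricted isometry constant. We write $\mathcal P(s,\kappa)$ for the set of distributions with $e_s(\Phi)=0$ for some $\Phi$ with $\kappa(\Phi)\le\kappa$.

A \emph{statistical query (SQ) oracle} for $\cD$ with tolerance $\eta$ is a map that assigns to each Borel function $f:\R^N\to[-1,1]$ a number within $\eta$ of $\E_\cD f$ \cite{Kearns,FGRVX}. An SQ algorithm sees the data only through adaptively chosen queries, and it must succeed for every such oracle. Its own computations are unrestricted. Since $A$ is known, queries may be functions of the pair $(x,Ax)$, such as a bounded loss or a clipped coordinate of its gradient. Answering a general query by an empirical mean takes about $\eta^{-2}$ samples.

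\subsection{Hypothesis class and training}\label{sec:class}

Fix a \emph{level} $k\ge1$ and put
\begin{equation}\label{eq:theta}
d=3N^{k+1},\qquad \theta=\sqrt{\frac{2\log d}{n}},\qquad\text{so that}\qquad \frac4n\le\theta^2\le\frac{8k\log N}{n}.
\end{equation}
Let $M_0=I_N$. The parameter set $\cM_k$ consists of all tuples $M=(M_1,\dots,M_k)$ of symmetric matrices, with $M_j$ acting on $(\R^N)^{\otimes(j+1)}$, such that
\begin{equation}\label{eq:constraints}
0\preceq M_j\preceq I_N\otimes M_{j-1},\qquad \tr_1M_j\preceq M_{j-1},\qquad j=1,\dots,k.
\end{equation}
Here $\tr_1X=\sum_{i=1}^N(e_i\otimes I)^\top X(e_i\otimes I)$ is the partial trace over the first factor. The set $\cM_k$ is convex and compact, and its elements satisfy $M_j\preceq I$ and $\tr M_j\le N$. For $M\in\cM_k$ and $g\in\R^N$ define
\begin{equation}\label{eq:T}
T_j(g)=M_j^{1/2}\big(g\otimes M_{j-1}^{-1/2}\big)\in\R^{N^{j+1}\times N^j},\qquad
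T_M(g)=\operatorname{diag}\big(T_1(g),\dots,T_k(g)\big),
\end{equation}
where inverses are pseudoinverses. The numbers of rows and columns of $T_M(g)$ add up to at most $d$. The adjoint $T_M^*$ maps matrices to signals and plays the role of the dictionary.

With $\tau=n/(9Nd)$ and any depth $L\ge nNd$, the network is $h_M(y)=\sigma_1(T_M^*Z_L)$, where
\begin{equation}\label{eq:net}
Z_0=0,\qquad Z_l=S_{\tau\theta^2}\Big[Z_{l-1}+\tau\,T_M\big(A^\top\sigma_\theta(y-AT_M^*Z_{l-1})\big)\Big]
\end{equation}
and $S_\lambda$ now acts on singular values. All layers share the parameter $M$. Apart from the clipping of the residual, \eqref{eq:ista} is the same recursion for the map $g\mapsto\operatorname{diag}(\Phi^\top g)$.

Training uses the surrogate loss
\begin{equation}\label{eq:K}
K_M(x)=\min_Z\big\{\|x-T_M^*Z\|_2+\theta\|Z\|_*\big\}
=\max\big\{\ip gx:\ \|g\|_2\le1,\ \|T_M(g)\|_\op\le\theta\big\}.
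\end{equation}
The two expressions agree by convex duality. Let
\[
W(g)=(gg^\top)^{\otimes(k+1)},\qquad D(X\|Y)=\tr(X\log X-X\log Y-X+Y).
\]

\medskip\noindent\textbf{Training algorithm.} Given $x_1,\dots,x_m$, do the following for $i=1,\dots,m$.
\begin{enumerate}
\item Find $M^{(i)}\in\cM_k$ that maximizes $\sum_{j<i}\ip{M_k}{W_j}-D(M_k\|N^{-k}I)$ up to an error $1/(2m^2)$.
\item Find a feasible $g_i$ that attains the maximum in \eqref{eq:K} for $M^{(i)}$ and $x_i$ up to an error $\theta$. Set $W_i=W(g_i)$.
\end{enumerate}
Return $h_{M^{(i)}}$ for a uniformly random $i\in\{1,\dots,m\}$.

\medskip
Both steps are convex programs in $N^{O(k)}$ bounded variables. Their feasible sets contain balls of radius $N^{-O(k)}$, centered at $M_j=(2N)^{-j}I$ and at $g=0$. The ellipsoid method \cite{GLS} therefore trains the network in $(mN^k)^{O(1)}$ operations. We count real arithmetic operations and charge polynomial cost for a spectral decomposition. For $L=nNd$, evaluating the network takes $N^{O(k)}$ operations.

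\subsection{Related Work}

The generalization analysis of unfolded ISTA in \cite{BRS,SBR} has been followed by bounds for other architectures and weight constraints \cite{KP,SARE}; see \cite{CMR} for a recent survey. These bounds do not address optimization. Existing training guarantees rely on a model for the data. They include local convergence for unrolled dictionary learning \cite{TB} and the learning of denoisers for product priors \cite{KSCE}. Polynomial-time algorithms that identify a dictionary likewise assume that the supports or coefficients are at least partly random \cite{SWW,AGM,BKS,AV,NW}.

Two distribution-free results are closest to our upper bound. Bhaskara and Tai \cite{BT} compute a dictionary in which the signals are approximately $O(s^2)$-sparse, which corresponds to a number of measurements quadratic in $s$. Hazan and Ma \cite{HM} introduced improper dictionary learning by convex relaxation. For $p$ atoms with bounded entries and coefficients of $\ell_1$-norm $B$, their sum-of-squares method gives codes of length $\widetilde O(B^2p^{1/k})$ at fixed accuracy, in polynomial time with exponent $O(k^2)$. Trading a $k$-th root against running time is their idea. Theorem~\ref{thm:upper} replaces $p$ by the redundancy $\kappa$ and the exponent $O(k^2)$ by $O(k)$. Both changes are needed to reach \eqref{eq:law}. It also requires no entrywise bound on the atoms.

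Linear images of nuclear norm balls were proposed as learned regularizers by Soh and Chandrasekaran \cite{SC}, who proved local convergence of an alternating method. Spectral constraints on moment matrices, combined with Gaussian matrix series, appear in tensor decomposition \cite{MSS,SS}. Our update rule is a form of the matrix exponentiated gradient method \cite{TRW}.

Dictionary learning is NP-hard \cite{Till}, but this does not exclude learning a decoder of another form. To our knowledge, Theorem~\ref{thm:lower} is the first lower bound showing that learning the dictionary efficiently costs extra measurements for arbitrary decoders. It follows the strategy of hiding a moment-matching distribution by a random rotation \cite{DKS}, with a degree-by-degree analysis as in \cite{DKRS}. Spherical designs and moment matching by duality have been used for other SQ lower bounds in \cite{DKSun,DKPZ}. What is needed here is a design made of sparse signals, whose order is proportional to $\alpha$.

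\subsection{Notation}

We write $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\ip XY=\tr(X^\top Y)$, and $\preceq$ for the semidefinite order. The number of nonzero entries of $z$ is $\|z\|_0$. The restricted isometry constant $\delta_s(B)$ is the least $\delta$ with $|\|Bz\|_2^2-\|z\|_2^2|\le\delta\|z\|_2^2$ whenever $\|z\|_0\le s$. The uniform distribution on the sphere $S^{N-1}$ is $\cU$. A \emph{$t$-design} is a probability measure on a sphere that integrates all polynomials of degree at most $t$ as the uniform distribution does. It need not have finite support or equal weights. Logarithms are natural, and $c,C,C_1,C_2$ are positive absolute constants.

\section{Main Results}\label{sec:main}

We first state the two bounds and combine them into the trade-off \eqref{eq:law}. Three examples follow.

\subsection{Bounding the Cost of Training}

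\begin{theorem}\label{thm:upper}
Let $\cD$ be any distribution on the unit ball, and let $h$ be the network of level $k$ trained on $m$ samples. For every $s\ge1$ and every dictionary $\Phi$ with $\kappa(\Phi)\le\kappa$,
\begin{equation}\label{eq:upper}
\E\cL(h)\le9e_s(\Phi)+8\nu+20\theta+18\left(2\kappa(s\theta^2)^k+\frac{7k\kappa s^kN\log N}{m}\right)^{\frac1{2k+2}}.
\end{equation}
The same bound is achieved by an SQ algorithm that makes $mN^{2k+2}$ queries of tolerance $1/(mN^{k+2})$ and uses $(mN^k)^{O(1)}$ operations.
\end{theorem}

\begin{remark}
The algorithm is not told $s$, $\kappa$, $p$ or $\nu$, and the bound does not grow with the depth. By \eqref{eq:theta}, for $\kappa\ge1$ and $0<\varepsilon\le1$ the expected risk is at most $9e_s(\Phi)+8\nu+38\varepsilon$ once
\begin{equation}\label{eq:suff}
n\ge\frac{8k\,(4\kappa)^{1/k}\,s\log N}{\varepsilon^{2+2/k}}
\qquad\text{and}\qquad
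m\ge\frac{14k\,\kappa\,s^kN\log N}{\varepsilon^{2k+2}} .
\end{equation}
\end{remark}

The next theorem shows that an oversampling factor $\kappa^{\Theta(1/k)}$ and a cost $s^{\Theta(k)}$ have to go together.

\begin{theorem}\label{thm:lower}
There are absolute constants $s_0,c,C$ with the following property. Let $s\ge s_0$, $R\ge2$ and $1\le k\le s^{1/24}/4$ be integers, and let $n=Rs$, $N\ge2n$ and $\nu=0$. Consider any randomized SQ algorithm that knows $A$, makes at most $2^{s^{1/24}}/100$ queries of tolerance $\eta\ge s^{-k/4}$, and outputs a decoder $h$. Then there are a dictionary $\Phi$ with unit columns, a distribution on $S^{N-1}$ with $e_s(\Phi)=0$, and an oracle for it such that
\[
\E\cL(h)\ge\tfrac14 .
\]
The dictionary can be required to have either one of the following properties.
\begin{enumerate}
\item[(a)] It satisfies $\kappa(\Phi)\le(4R)^{2k}$ and has at most $s(4R)^{2k}$ columns.
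\item[(b)] It has $p$ columns, and $\delta_{2s}(A\Phi)\le1/5$ with probability at least $1-2e^{-cn}$. Here $p$ is any prescribed integer with $p\ge s^2(CR)^{8k}$ and $R\ge C\log p$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tradeoff}
Fix $a>1$ and let $s$ be sufficiently large in terms of $a$. Let $n=Rs$ with an integer $R\ge\log^5s$, and suppose that $2n\le N\le s^a$ and $R^4\le\kappa\le s^a$. Put $\alpha=\log\kappa/\log R$ and $\nu=0$.
\begin{enumerate}
\item[(i)] Expected risk $O_a(R^{-1/40})$ is achieved on all of $\mathcal P(s,\kappa)$ with $s^{O_a(\alpha)}$ samples and operations. It is also achieved with $s^{O_a(\alpha)}$ operations and queries of tolerance $s^{-O_a(\alpha)}$.
\item[(ii)] An SQ algorithm with expected risk below $1/4$ on all of $\mathcal P(s,\kappa)$ makes more than $2^{s^{1/24}}/100$ queries or needs tolerance below $s^{-\alpha/32}$.
\end{enumerate}
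\end{corollary}

\begin{proof}
For (i), take $k=\lceil2\alpha\rceil$ and $m=Nn^k$, so that $\kappa\le R^{k/2}$. Since $k\log N=O_a(\log^2s)$, the number $u=8k\log N/\sqrt R$ is $O_a(R^{-1/10})$, and it is below one for large $s$. By \eqref{eq:theta}, $\theta^2\le u$ and the expression in parentheses in \eqref{eq:upper} is at most $3u^k$. As $k/(2k+2)\ge1/4$, the risk is $O(u^{1/4})$.

For (ii), apply Theorem~\ref{thm:lower}(a) with $k=\lfloor\alpha/4\rfloor\ge\alpha/8$, and note that $(4R)^{2k}\le R^{4k}\le\kappa$.
\end{proof}

For $\kappa<R^4$, the proof of (i) applies with $k=8$ and gives polynomial cost.

\begin{remark}
The scope of these results is as follows. The exponents in Corollary~\ref{cor:tradeoff} agree up to a factor depending on $a$, which we have not optimized. The lower bound concerns SQ algorithms and is not a statement about all polynomial-time algorithms. For instance, stochastic gradient descent with small batches and very precise arithmetic is not covered \cite{AKMSS}. The upper bound gives approximate rather than exact recovery, and it uses the independence of $A$ and the signals. Its polynomials are large, and we make no claim about practical performance.
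\end{remark}

\subsection{Examples}

\subsubsection{Bases and frames of small redundancy}

For $\kappa=O(1)$ and fixed accuracy, \eqref{eq:suff} with $k=1$ requires $O(s\log N)$ measurements and $O(sN\log N)$ samples. The bound of \cite{SBR} for orthogonal dictionaries asks for order $N^2\log L$ samples. So sparsity does help, as conjectured there, although our bound concerns one algorithm on a different class and not uniform convergence for \eqref{eq:ista}.

How much redundancy is affordable at nearly the same number of measurements? For $R=\lceil\log^5s\rceil$, the exponent $\alpha$ is bounded exactly when $\kappa\le(\log s)^{O(1)}$. By Corollary~\ref{cor:tradeoff}, SQ training with this many measurements has polynomial cost if and only if the redundancy is polylogarithmic.

\subsubsection{Polynomially overcomplete dictionaries}

Let $\kappa=s^b$ for a fixed $b>0$, and let $N$ be polynomial in $s$. With $n\asymp s^{1+\delta}$ measurements, $0<\delta<b/4$, we have $\alpha\sim b/\delta$, and the cost of training is $s^{\Theta(1/\delta)}$. With $n\asymp s\log^5s$ measurements it is $s^{\Theta(\log s/\log\log s)}$.

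\subsubsection{The compressive sensing rate under the RIP}

Fix $\varepsilon>0$. Take $R=\lceil C_\varepsilon\log s\rceil$ with $C_\varepsilon$ large, $N=2n$ and $p=N^3$. Theorem~\ref{thm:lower}(b) applies with $k=\lfloor\log N/(8\log(CR))\rfloor$. Hence an SQ algorithm with polynomially many queries needs tolerance $s^{-\Omega(\log s/\log\log s)}$ to reach risk below $1/4$.

On the same distributions, the classical network \eqref{eq:ista} with the true dictionary works well. To see this, let $\lambda=\varepsilon^2/\sqrt s$, $\tau=1/(18p)$ and $L=\lceil2/(\tau\varepsilon^2)\rceil$. With probability $1-e^{-\Omega(n)}$ we have $\tau\|A\|_\op^2\,p\le1$. For $x=\Phi z$ with $\|z\|_0\le s$ and $\|z\|_2\le2$, inequality \eqref{eq:prox} below then gives
\[
\tfrac12\|A\Phi(z_L-z)\|_2^2+\lambda\|z_L\|_1\le3\varepsilon^2 .
\]
Thus $\|z_L-z\|_1\le5\sqrt s$. On the event of Lemma~\ref{lem:width} for the map $g\mapsto\operatorname{diag}(\Phi^\top g)$, the error is at most $4\sqrt6\,\varepsilon+20\sqrt{2\log(2p)/R}=O(\varepsilon)$. By \cite{SBR}, empirical risk minimization over $\{\Phi:\|\Phi\|_\op^2\le p\}$ therefore reaches expected risk $O(\varepsilon)$ from $\widetilde O(Np/\varepsilon^2)$ samples. The good network exists and polynomially many samples suffice to find one, but no SQ method finds one at polynomial cost.

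\section{Gaussian Width, Online Learning and Spherical Harmonics}\label{sec:tools}

The material in this section is standard. We derive the forms that we need.

\subsection{Gaussian Width and Proximal Gradient Steps}

\begin{lemma}\label{lem:width}
Let $T:\R^N\to\R^{d_1\times d_2}$ be linear, with $d_1+d_2\le d$ and
\begin{equation}\label{eq:var}
\sum_{i=1}^NT(e_i)T(e_i)^\top\preceq I,\qquad\sum_{i=1}^NT(e_i)^\top T(e_i)\preceq I .
\end{equation}
Put $\theta=\sqrt{2\log d/n}$. With probability at least $1-e^{-n/50}$, every matrix $Z$ satisfies
\[
\|T^*Z\|_2\le4\|AT^*Z\|_2+4\theta\|Z\|_* .
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be a standard Gaussian vector. Under \eqref{eq:var}, the bound for Gaussian matrix series gives $\E\|T(\gamma)\|_\op\le\sqrt{2\log d}$ \cite[Theorem~4.1.1]{Tropp}. Let $E$ be the set of unit vectors of the form $T^*Z$ with $\|Z\|_*\le1/(4\theta)$. Its Gaussian width satisfies $w=\E\sup_{v\in E}\ip\gamma v\le\sqrt n/4$. Gordon's theorem \cite[Theorem~9.21]{FR} states that
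\[
\inf_{v\in E}\sqrt n\,\|Av\|_2\ge\frac n{\sqrt{n+1}}-w-t
\]
with probability at least $1-e^{-t^2/2}$. For $t=\sqrt n/5$ the right side exceeds $\sqrt n/4$. By homogeneity we may assume $\|T^*Z\|_2=1$. Then either $4\theta\|Z\|_*>1$, or $T^*Z\in E$ and $4\|AT^*Z\|_2\ge1$.
\end{proof}

Suppose that $F$ is the sum of a convex function with $(1/\tau)$-Lipschitz gradient and a convex penalty. The proximal gradient iterates with step $\tau$ satisfy
\[
F(Z_l)\le F(Z)+\frac{\|Z_{l-1}-Z\|_F^2-\|Z_l-Z\|_F^2}{2\tau}
\]
for every $Z$ \cite[Lemma~2.3]{BeT}. The choice $Z=Z_{l-1}$ shows that $F(Z_l)$ is nonincreasing. Summing over $l$ with $Z_0=0$ gives
\begin{equation}\label{eq:prox}
F(Z_L)\le F(Z)+\frac{\|Z\|_F^2}{2\tau L}\qquad\text{for every }Z.
\end{equation}

\subsection{A Regret Bound}

\begin{lemma}\label{lem:regret}
Let $\mathcal C$ be a compact convex set of matrices $0\preceq X\preceq I$ that contains a positive definite matrix $Y$. Let $W_1,\dots,W_m\succeq0$ have trace at most one. Suppose that $X_i\in\mathcal C$ maximizes $\omega_i(X)=\sum_{j<i}\ip X{W_j}-D(X\|Y)$ over $\mathcal C$ up to an error $1/(2m^2)$. Then every $X\in\mathcal C$ satisfies
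\[
\sum_{i=1}^m\ip X{W_i}\le2\sum_{i=1}^m\ip{X_i}{W_i}+D(X\|Y)+2 .
\]
\end{lemma}

\begin{proof}
Let $\bar X_i$ be the exact maximizer and $V_i=\omega_i(\bar X_i)$, so that $V_1=0$. At a singular matrix, the derivative of $\omega_i$ towards $Y$ is $+\infty$. Hence $\bar X_i\succ0$. Since $D$ is the Bregman divergence of $-\omega_i$, first-order optimality gives
\begin{equation}\label{eq:pyth}
\omega_i(X)\le V_i-D(X\|\bar X_i),\qquad X\in\mathcal C .
\end{equation}
By the Golden--Thompson inequality and $e^{W_i}-I\preceq2W_i$,
\begin{align*}
V_{i+1}-V_i&\le\max_{X\succeq0}\big\{\ip X{W_i}-D(X\|\bar X_i)\big\}=\tr e^{\log\bar X_i+W_i}-\tr\bar X_i\\
&\le\ip{\bar X_i}{e^{W_i}-I}\le2\ip{\bar X_i}{W_i}.
\end{align*}
Therefore $\omega_{m+1}(X)\le2\sum_i\ip{\bar X_i}{W_i}$.

The scalar inequality $u\log(u/v)-u+v\ge(u-v)^2/2$ holds for $u\in[0,1]$ and $v\in(0,1]$. Expanding in the two eigenbases gives $D(X_i\|\bar X_i)\ge\frac12\|X_i-\bar X_i\|_F^2$. With \eqref{eq:pyth} this yields $\|X_i-\bar X_i\|_F\le1/m$, so $\ip{\bar X_i}{W_i}\le\ip{X_i}{W_i}+1/m$.
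\end{proof}

\subsection{Spherical Harmonics}

Let $N\ge3$; see \cite[Chapters~2 and 3]{AH} for the following facts. The space $L^2(\cU)$ is the orthogonal sum of the spaces $H_j$ of spherical harmonics of degree $j$. The polynomials of degree at most $t$ on the sphere form $H_0\oplus\dots\oplus H_t$, and $\dim H_j\le\binom{N+j-1}j$. If $U$ is Haar distributed on $SO(N)$, $f\in H_j$, $f'\in H_{j'}$ and $x,x'\in S^{N-1}$, then
\begin{equation}\label{eq:funk}
\E f(Ux)f'(Ux')=\ip f{f'}_{L^2(\cU)}\,P_j(\ip x{x'}).
\end{equation}
Here $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. Laplace's formula states that $P_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $S^{N-2}$. The modulus of the base is at most $\min\{1,|t|+|\zeta|\}$, so for every $J\ge1$,
\begin{equation}\label{eq:laplace}
|P_j(t)|\le\E(|t|+|\zeta|)^{\min\{j,J\}} .
\end{equation}
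A coordinate of a uniform point of $S^{N-1}$ or $S^{N-2}$ has $L^J$-norm at most $C\sqrt{J/N}$.

\begin{lemma}\label{lem:hyper}
Let $f$ be a polynomial of degree $t\le N-2$, let $\mu$ be a probability measure on $S^{N-1}$, and put $F(U)=\int f(Ux)\dd\mu(x)$. Then $\|F\|_{L^q}\le(q-1)^{2t}\|F\|_{L^2}$ on $SO(N)$ for $q\ge2$. In particular, $\|f\|_{L^q(\cU)}\le(q-1)^{2t}\|f\|_{L^2(\cU)}$.
\end{lemma}

\begin{proof}
In the Hilbert--Schmidt metric, $SO(N)$ has Ricci curvature $\rho=(N-2)/4$. By the theorems of Bakry--\'Emery and Gross, its heat semigroup is a contraction from $L^2$ to $L^q$ at time $\log(q-1)/(2\rho)$ \cite[Chapter~5]{BGL}. On functions $U\mapsto f(Ux)$, the Laplacian of $SO(N)$ acts as one half of the spherical Laplacian on $f$. So $F$ is a sum of eigenfunctions with eigenvalues of modulus at most $\Lambda=t(t+N-2)/2$. It follows that $\|F\|_{L^q}\le(q-1)^{\Lambda/(2\rho)}\|F\|_{L^2}$, and $\Lambda/(2\rho)\le2t$. For the last claim, let $\mu$ be a point mass.
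\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Analysis of the Network and Proof of the Upper Bound}

The first lemma explains the choice of $\cM_k$. Part (i) makes every parameter usable for reconstruction. Parts (ii) and (iii) compare a learned parameter with the unknown dictionary through the linear functional $\ip{M_k}{W(g)}$.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(i)] For every $M\in\cM_k$, the map $T_M$ satisfies \eqref{eq:var}.
\item[(ii)] For every $M\in\cM_k$ and $g\in\R^N$, we have $\ip{M_k}{W(g)}\le\|T_M(g)\|_\op^{2k}\|g\|_2^2$.
\item[(iii)] For every dictionary with $\kappa(\Phi)\le\kappa$ there is $M^\Phi\in\cM_k$ such that
\[
\ip{M_k^\Phi}{W(g)}=\kappa^{-1}\|\Phi^\top g\|_{2k+2}^{2k+2}\qquad\text{for all }g\in\R^N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to treat each block. By the second constraint in \eqref{eq:constraints},
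\[
\sum_iT_j(e_i)^\top T_j(e_i)=M_{j-1}^{-1/2}(\tr_1M_j)M_{j-1}^{-1/2}\preceq I .
\]
With $B=M_j^{1/2}(I_N\otimes M_{j-1}^{-1/2})$ we have $\sum_iT_j(e_i)T_j(e_i)^\top=BB^\top$. The first constraint gives $B^\top B\preceq I$, and hence $BB^\top\preceq I$.

(ii) The first constraint also shows that $M_j^{1/2}(g\otimes v)=0$ for $v\in\ker M_{j-1}$. Consequently $T_j(g)M_{j-1}^{1/2}v=M_j^{1/2}(g\otimes v)$ for all $v$. By induction,
\[
M_k^{1/2}g^{\otimes(k+1)}=T_k(g)\cdots T_1(g)\,g .
\]
The squared norm of the left side is $\ip{M_k}{W(g)}$.

(iii) Let $\phi_1,\dots,\phi_p$ be the columns of $\Phi$ and put $B_j=\kappa^{-1}\sum_a(\phi_a\phi_a^\top)^{\otimes(j+1)}$ for $j\ge0$. Since $\phi_a\phi_a^\top\preceq I$ and $\tr(\phi_a\phi_a^\top)\le1$, we have $B_j\preceq I_N\otimes B_{j-1}$ and $\tr_1B_j\preceq B_{j-1}$. Moreover $B_0=\kappa^{-1}\Phi\Phi^\top\preceq M_0$. So $M^\Phi=(B_1,\dots,B_k)$ lies in $\cM_k$ and has the stated property.
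\end{proof}

Next we show that the surrogate loss controls the reconstruction error.

\begin{lemma}\label{lem:decode}
For fixed $M\in\cM_k$ and $\|x\|_2\le1$,
\[
\E_A\sup_{\|\xi\|_2\le\nu}\|h_M(Ax+\xi)-x\|_2\le9K_M(x)+8\nu+11\theta .
\]
\end{lemma}

\begin{proof}
Write $T=T_M$. Consider the event that the conclusion of Lemma~\ref{lem:width} holds and $\|A\|_\op\le3\sqrt{N/n}$. By Lemma~\ref{lem:chain}(i) and the standard tail bound for the norm of a Gaussian matrix, it fails with probability at most $e^{-n/50}+e^{-N/2}\le2e^{-n/50}$. The error never exceeds $2$, so failure contributes at most $4e^{-n/50}\le14/\sqrt n\le7\theta$. From now on we work on the event.

Let $H(r)=\frac12\|r\|_2^2$ for $\|r\|_2\le\theta$, and $H(r)=\theta\|r\|_2-\theta^2/2$ otherwise. This function is convex, $\nabla H=\sigma_\theta$ is $1$-Lipschitz, and
\begin{equation}\label{eq:huber}
\theta\|r\|_2-\theta^2/2\le H(r)\le\theta\|r\|_2 .
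\end{equation}
Singular value thresholding is the proximal map of the nuclear norm \cite{CCS}. Thus \eqref{eq:net} is the proximal gradient method for
\[
F(Z)=H(y-AT^*Z)+\theta^2\|Z\|_*,\qquad y=Ax+\xi .
\]
The squared operator norm of $T^*$ is at most $\sum_i\|T(e_i)\|_F^2\le d$ by \eqref{eq:var}. So that of $AT^*$ is at most $9Nd/n=1/\tau$, and \eqref{eq:prox} applies.

Let $\bar Z$ attain the minimum in \eqref{eq:K}, and put $v=x-T^*\bar Z$. Neither depends on $A$. As $K_M(x)\le1$, we have $\|\bar Z\|_F\le1/\theta$. By \eqref{eq:theta}, $\tau L\ge n^2/9\ge\theta^{-4}$, so \eqref{eq:prox} gives $F(Z_L)\le F(\bar Z)+\theta^2/2$. With $b=\|Av\|_2+\nu+\theta\|\bar Z\|_*$ and \eqref{eq:huber} we obtain
\[
\|y-AT^*\bar Z\|_2+\theta\|\bar Z\|_*\le b,\qquad
\|y-AT^*Z_L\|_2+\theta\|Z_L\|_*\le b+\theta .
\]
Lemma~\ref{lem:width} for $Z_L-\bar Z$ now yields $\|T^*Z_L-x\|_2\le\|v\|_2+8b+4\theta$ for all admissible $\xi$. The projection $\sigma_1$ does not increase this error. Finally $\E\|Av\|_2\le\|v\|_2$, so $\E(\|v\|_2+8b)\le9K_M(x)+8\nu$.
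\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $r=2k+2$. We apply Lemma~\ref{lem:regret} to $\mathcal C=\{M_k:M\in\cM_k\}$ and $Y=N^{-k}I$. The matrix $Y$ lies in $\mathcal C$, as the choice $M_j=N^{-j}I$ shows. Every $X\in\mathcal C$ satisfies $X\preceq I$ and $\tr X\le N=\tr Y$, so
\[
D(X\|Y)\le kN\log N+N\le3kN\log N .
\]
Since $g_i$ is feasible in \eqref{eq:K}, Lemma~\ref{lem:chain}(ii) gives $\ip{M_k^{(i)}}{W_i}\le\theta^{2k}$. Comparing with $X=M_k^\Phi$ and using Lemma~\ref{lem:chain}(iii), we get
\begin{equation}\label{eq:dualsmall}
\frac1m\sum_{i=1}^m\|\Phi^\top g_i\|_r^r\le\kappa\Big(2\theta^{2k}+\frac{3kN\log N+2}m\Big)
\le\kappa\Big(2\theta^{2k}+\frac{7kN\log N}m\Big).
\end{equation}
If $\|z\|_0\le s$, $\|z\|_2\le2$ and $\|g\|_2\le1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\ip gx\le\|x-\Phi z\|_2+\|z\|_{r/(r-1)}\|\Phi^\top g\|_r\le\|x-\Phi z\|_2+2s^{k/r}\|\Phi^\top g\|_r .
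\end{equation}
We apply this to $g_i$, $x_i$ and the best $z$ for $x_i$, and use $K_{M^{(i)}}(x_i)\le\ip{g_i}{x_i}+\theta$. Jensen's inequality and \eqref{eq:dualsmall} then give
\begin{equation}\label{eq:avgK}
\frac1m\sum_{i=1}^m\E K_{M^{(i)}}(x_i)\le\theta+e_s(\Phi)+2\Big(2\kappa(s\theta^2)^k+\frac{7k\kappa s^kN\log N}m\Big)^{1/r}.
\end{equation}
The parameter $M^{(i)}$ depends only on $x_1,\dots,x_{i-1}$. So $x_i$ may be replaced on the left by a fresh signal, and $M^{(i)}$ is independent of $A$. Lemma~\ref{lem:decode} proves \eqref{eq:upper}.

For the SQ version, let $g_i(x)$ be the output of step 2 for the parameter $M^{(i)}$ and a signal $x$, and put $\bar W_i=\E_\cD W(g_i(x))$. Query its $N^{2k+2}$ entries, and let $W_i$ be the Euclidean projection of the answer onto $\{W\succeq0:\tr W\le1\}$. This set contains $\bar W_i$, so $\|W_i-\bar W_i\|_F\le1/(mN)$. Since $\|X\|_F\le\sqrt N$ on $\mathcal C$, we have $|\ip X{W_i-\bar W_i}|\le1/m$ there. Lemma~\ref{lem:regret} gives
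\[
\sum_i\ip{M_k^\Phi}{\bar W_i}\le2m\theta^{2k}+3kN\log N+5\le2m\theta^{2k}+7kN\log N .
\]
Thus the last bound in \eqref{eq:dualsmall} holds for $\frac1m\sum_i\E_\cD\|\Phi^\top g_i(x)\|_r^r$. Now \eqref{eq:holder} gives \eqref{eq:avgK} for a fresh signal, and Lemma~\ref{lem:decode} finishes the proof as before.
\end{proof}

\subsection{Sparse Spherical Designs}

We turn to Theorem~\ref{thm:lower}. It suffices to treat $N=2n=2Rs$. For larger $N$, pad the signals and atoms with zeros; the additional columns of $A$ then only serve as randomness for the learner. Put $J=\lfloor s^{1/24}\rfloor$, so that $J\ge2k$.

We call a $2k$-design $\cD_0$ on $S^{N-1}$ \emph{spread} if independent $x,x'\sim\cD_0$ satisfy
\begin{equation}\label{eq:spread}
\|\ip x{x'}\|_{L^J}\le C_1J/\sqrt s ,
\end{equation}
where $C_1$ is a sufficiently large absolute constant. The next two lemmas construct spread designs consisting of sparse signals.

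\begin{lemma}\label{lem:block}
There are a dictionary $\Phi$ with unit columns and property (a), and a spread $2k$-design for which $e_s(\Phi)=0$.
\end{lemma}

\begin{proof}
The polynomials of degree at most $2k$ in $2R$ variables form a space of dimension at most $(2R+1)^{2k}$. By Carath\'eodory's theorem, $S^{2R-1}$ carries a $2k$-design with at most this many points. Symmetrizing under $u\mapsto-u$ gives a design $\pi$ with at most $2(2R+1)^{2k}\le(4R)^{2k}$ points.

Split $\R^N$ into $s$ blocks of dimension $2R$, and let $\Phi$ contain a copy of the support of $\pi$ in each block. Then $\Phi\Phi^\top$ is block diagonal, and each block has trace at most $(4R)^{2k}$. This proves (a).

A uniform point of $S^{N-1}$ can be written as $(r_1v_1,\dots,r_sv_s)$, where the $v_a$ are independent, uniform on $S^{2R-1}$, and independent of the vector $r$ of block norms. Let $\cD_0$ be the law of
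\[
x=(r_1u_1,\dots,r_su_s),
\]
where the $u_a\sim\pi$ are independent of each other and of $r$. Given $r$, the expectation of a monomial factors over the blocks. Hence $\cD_0$ is a $2k$-design. The signal $x$ uses $s$ atoms, with coefficients $r$ of norm one.

Given $r$ and $r'$, the sum $\ip x{x'}=\sum_ar_ar_a'\ip{u_a}{u_a'}$ has independent symmetric terms. Khintchine's inequality bounds its conditional $L^J$-norm by $\sqrt J\,(\sum_ar_a^2r_a'^2)^{1/2}$. Given $r'$, the sum $\sum_ar_a^2r_a'^2$ is a convex combination of the identically distributed variables $r_a^2$. Its $L^{J/2}$-norm is therefore at most $\|r_1^2\|_{L^{J/2}}\le2R\cdot CJ/N=CJ/s$. This proves \eqref{eq:spread}.
\end{proof}

In this construction, small sets of atoms are linearly dependent. To obtain the RIP, we start from the usual random model, with Gaussian atoms, uniform supports and random signs. We show that reweighting it by a factor of at most two makes its moments exactly uniform.

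\begin{lemma}\label{lem:rip}
Suppose that $p\ge s^2(CR)^{8k}$ and $R\ge C\log p$. There are a dictionary $\Phi$ with unit columns and property (b), and a spread $2k$-design for which $e_s(\Phi)=0$.
\end{lemma}

\begin{proof}
Put $t=2k$. Let $\Gamma\in\R^{N\times p}$ have independent $\mathcal N(0,1/N)$ entries. Let $w,w'$ be independent and uniform among the vectors of $\R^p$ with exactly $s$ nonzero entries, each equal to $\pm1/\sqrt s$. Put $x=\Gamma w/\|\Gamma w\|_2$ and $x'=\Gamma w'/\|\Gamma w'\|_2$, and let $\mu$ be the law of $x$ given $\Gamma$.

\emph{Step 1: $\mu$ is an approximate design.} Let $\mathcal Y_j$ be an orthonormal basis of $H_j$, and put
\[
\beta^2=\sum_{j=1}^{4t}\sum_{Y\in\mathcal Y_j}\Big(\int Y\dd\mu\Big)^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:approx}
\Big|\int f\dd\mu-\int f\dd\cU\Big|\le\beta\|f\|_{L^2(\cU)}\qquad\text{if }\deg f\le4t .
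\end{equation}
Given $w$ and $w'$, the vectors $\Gamma w$ and $\Gamma w'$ are jointly Gaussian with correlation $\varrho=\ip w{w'}$. For $Y\in\mathcal Y_j$, the function $v\mapsto Y(v/\|v\|_2)$ has Gaussian $L^2$-norm one. In polar coordinates one sees that it is orthogonal to all polynomials of degree below $j$. Its Hermite expansion thus has no terms of degree below $j$, and Mehler's formula gives $|\E_\Gamma Y(x)Y(x')|\le|\varrho|^j$.

Let $V$ be the size of the intersection of the two supports, so that $|\varrho|\le V/s$. For $i\ge1$ we have $\Prob(V=i)\le\binom si(s/p)^i\le s^2/(p\,i!)$. Using $i^j\le j!\,e^i$ and $e^e<16$, we get $\E V^j\le16\,j!\,s^2/p$. Since $\dim H_j\le(2N)^j/j!$ for $j\le N$,
\[
\E\beta^2\le\frac{16s^2}p\sum_{j=1}^{4t}\Big(\frac{2N}s\Big)^j\le\frac{32s^2}p(4R)^{4t}.
\]
Put $\Lambda=7^{8t}$. For $C$ large, Markov's inequality shows that $\beta\le1/(4\Lambda)$ with probability at least $9/10$.

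\emph{Step 2: choice of the dictionary.} Since $N\ge Cs\log p$, the event $\Omega=\{\delta_{2s}(\Gamma)\le1/20\}$ has probability at least $9/10$ \cite[Chapter~9]{FR}. Given $w$ and $w'$, write $\Gamma w'=\varrho\,\Gamma w+\sqrt{1-\varrho^2}\,\gamma$, with $\gamma\sim\mathcal N(0,I/N)$ independent of $\Gamma w$. On $\Omega$ we have $|\ip x{x'}|\le4|\varrho|+2|\ip x\gamma|$. Given the supports, $s\varrho$ is a sum of at most $s$ independent signs, and $\ip x\gamma\sim\mathcal N(0,1/N)$. Hence
\[
\E\,\mathbf 1_\Omega|\ip x{x'}|^J\le(6\sqrt{J/s})^J .
\]
By Markov's inequality and a union bound, we can fix $\Gamma\in\Omega$ such that
\begin{equation}\label{eq:fixed}
\beta\le\frac1{4\Lambda},\qquad\iint|\ip x{x'}|^J\dd\mu\dd\mu\le10\,(6\sqrt{J/s})^J .
\end{equation}

Let $\Phi$ be $\Gamma$ with normalized columns. For $2s$-sparse $z\ne0$, the ratio $\|\Phi z\|_2^2/\|z\|_2^2$ lies in $[19/21,21/19]$. So every point in the support of $\mu$ is of the form $\Phi z$ with $\|z\|_0\le s$ and $\|z\|_2\le2$. As $n\ge Cs\log p$, with probability at least $1-2e^{-cn}$ the matrix $A$ preserves squared norms up to a factor $1\pm1/20$ on all $\binom p{2s}$ spans of $2s$ atoms. This follows from the tail bounds for the singular values of an $n\times2s$ Gaussian matrix \cite[Theorem~9.26]{FR} and a union bound. In that case $\delta_{2s}(A\Phi)\le1/5$, which is (b).

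\emph{Step 3: an exact design.} Let $\deg f\le t$ and $\|f\|_{L^2(\cU)}=1$. By Lemma~\ref{lem:hyper} with $q=4$ and $q=8$, both $f^2$ and $f^4$ have $L^2(\cU)$-norm at most $\Lambda$. By \eqref{eq:approx} and \eqref{eq:fixed}, $\int f^2\dd\mu\ge1/2$ and $\int f^4\dd\mu\le2\Lambda$. H\"older's inequality gives
\begin{equation}\label{eq:L1}
\int|f|\dd\mu\ge\frac{(\int f^2\dd\mu)^{3/2}}{(\int f^4\dd\mu)^{1/2}}\ge\frac1{4\sqrt\Lambda}>\beta .
\end{equation}
On $H_0\oplus\dots\oplus H_t$, consider the linear functionals $f\mapsto\int fu\dd\mu$ with $0\le u\le2$. They form a compact convex set, because $\mu$ has finite support. Suppose that $f\mapsto\int f\dd\cU$ does not belong to it. By separation, there is $f$ of norm one with
\[
\int f\dd\cU>\sup_{0\le u\le2}\int fu\dd\mu=\int|f|\dd\mu+\int f\dd\mu\ge\int|f|\dd\mu+\int f\dd\cU-\beta .
\]
This contradicts \eqref{eq:L1}. So for some $0\le u\le2$, the measure $\cD_0=u\mu$ agrees with $\cU$ on all polynomials of degree at most $t$, including the constants. It is therefore a $2k$-design. Since $\cD_0\le2\mu$, it has $e_s(\Phi)=0$, and \eqref{eq:fixed} implies \eqref{eq:spread}.
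\end{proof}

\subsection{Hiding a Design and Proof of the Lower Bound}

\begin{lemma}\label{lem:hide}
Let $\cD_0$ be a spread $2k$-design, let $s\ge s_0$, and put $\eta_0=s^{-k/4}$. For every Borel function $f:S^{N-1}\to[-1,1]$ and Haar distributed $U\in SO(N)$,
\[
\Prob\Big(\Big|\int f(Ux)\dd\cD_0(x)-\int f\dd\cU\Big|>\eta_0\Big)\le2^{1-J}.
\]
\end{lemma}

\begin{proof}
Write $F(U)=\int f(Ux)\dd\cD_0(x)$. By Jensen's inequality, $f\mapsto F$ is a contraction from $L^2(\cU)$ to $L^2(SO(N))$. So the expansion $f=\sum_jf_j$ into spherical harmonics gives an expansion $F=\sum_jF_j$ in $L^2$. Here $F_0=\int f\dd\cU$, and $F_j=0$ for $1\le j\le2k$ by the design property.

By \eqref{eq:funk}, the $F_j$ are orthogonal and $\|F_j\|_{L^2}^2=\|f_j\|_{L^2}^2\,\E P_j(\ip x{x'})$, with $x,x'\sim\cD_0$ independent. Together with \eqref{eq:laplace} and \eqref{eq:spread}, this gives
\[
\|F_j\|_{L^2}^2\le\|f_j\|_{L^2}^2\,\big(C_2J/\sqrt s\big)^{\min\{j,J\}} .
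\]
For $s\ge s_0$ we have $C_2J^5/\sqrt s\le C_2s^{-7/24}\le s^{-1/4}/4$. For $j\le J$, Lemma~\ref{lem:hyper} with $q=J$ therefore yields
\[
\|F_j\|_{L^J}\le J^{2j}\big(C_2J/\sqrt s\big)^{j/2}=\big(C_2J^5/\sqrt s\big)^{j/2}\le2^{-j}s^{-j/8}.
\]
Hence $\sum_{2k<j\le J}F_j$ has $L^J$-norm at most $\eta_0/4$. By Markov's inequality, its modulus exceeds $\eta_0/2$ with probability at most $2^{-J}$.

Since $\sum_j\|f_j\|_{L^2}^2\le1$, the remainder $\sum_{j>J}F_j$ has squared $L^2$-norm at most $4^{-J}s^{-J/4}$. As $J\ge2k$, this is at most $4^{-J}\eta_0^2$. So the remainder exceeds $\eta_0/2$ in modulus with probability at most $4^{1-J}\le2^{-J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Phi$ and $\cD_0$ from Lemma~\ref{lem:block} or Lemma~\ref{lem:rip}. For $U\in SO(N)$, let $\cD_U$ be the image of $\cD_0$ under $U$. Its signals are sparse in $U\Phi$. This dictionary inherits property (a) or (b), the latter by the rotation invariance of $A$. Define an oracle for $\cD_U$ that answers $\int f\dd\cU$ whenever this is within $\eta_0$ of $\int f\dd\cD_U$, and answers $\int f\dd\cD_U$ otherwise. It has tolerance $\eta_0\le\eta$.

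Fix $A$ and the internal randomness of the algorithm, and run it with exact answers for $\cU$. It makes queries $f_1,\dots,f_Q$ and outputs a decoder $h_0$, none of which depend on $U$. Put $\bar h=\sigma_1\circ h_0$, whose error on the sphere is pointwise at most that of $h_0$. Add the query
\[
f_{Q+1}(x)=\|\bar h(Ax)-x\|_2-1,
\]
which takes values in $[-1,1]$ on the sphere.

Let $P$ be the orthogonal projection onto $\ker A$. For $x\sim\cU$, the vector $x-2Px$ has the same law and the same measurements as $x$. The triangle inequality gives
\[
\E_\cU\|\bar h(Ax)-x\|_2\ge\E_\cU\|Px\|_2\ge\E_\cU\|Px\|_2^2\ge\frac{N-n}N=\frac12 .
\]
By Lemma~\ref{lem:hide}, with probability at least $1-(Q+1)2^{1-J}\ge9/10$ over $U$, the expectations of all $Q+1$ queries under $\cD_U$ and $\cU$ differ by at most $\eta_0$. For such $U$, the algorithm receives the same answers on $\cD_U$ as on $\cU$. It therefore outputs $h_0$, whose risk under $\cD_U$ is at least $1/2-\eta_0\ge1/3$.

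The risk averaged over $U$ is thus at least $3/10$, for every $A$ and every value of the internal randomness. By Fubini's theorem, there is a fixed $U$ for which $\E\cL(h)\ge1/4$.
\end{proof}

\end{document}
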